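# How Many Components Can Generative PLS Recover? A Sharp Threshold for Hermite Latent Variables with a Shared Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Generative-PLS model of Grazian, Jin and Lafaye de Micheaux, the $H$ latent variables are orthogonal functions of one random seed, and the suggested construction uses Hermite polynomials. Partial Least Squares (PLS) is known to be consistent for fixed $H$. We determine how fast $H$ may grow in this Hermite model, assuming sub-exponential noise and polynomial bounds in $H$ on the dimensions, scales and inverse spectral gaps. The sample size needed to estimate the loadings is $e^{(c_*+o(1))H}$, where $c_*=0.7321\ldots$ solves $\operatorname{arccosh}(2/c)-\sqrt{1-c^2/4}=c$. The lower bound holds under Gaussian noise, even if the seeds are observed and all other parameters are known. The matching estimator needs neither the seeds, the scales nor the noise laws. When the latent scales are comparable, PLS itself has threshold $e^{(2+o(1))H}$. Thus $n$ observations support about $1.366\log n$ components, while PLS reaches $0.5\log n$.

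## 1 Introduction

We study the sample size required by the *Generative-PLS model* of Grazian, Jin and Lafaye de Micheaux [1]. A pair $(X,Y)\in\mathbb R^p\times\mathbb R^q$ is generated from latent variables $\xi_h=s_h\Psi_h(U)$, $h=1,\dots,H$, which all depend on the same uniform seed $U$. The functions $\Psi_h$ are orthonormal, so the latent variables are uncorrelated but dependent. The construction offered after Definition 1 of [1] takes $\Psi_h(U)$ to be the Hermite polynomial of degree $h$ in $Z=\Phi^{-1}(U)$. Theorem 1 of [1] shows that the PLS weights converge to the true loadings when $H,p,q$ are fixed. It gives no rate, and the infinite-dimensional setting is left for future work.

Much of the related theory keeps the number of components fixed. El Bouhaddani et al. [2] proved identifiability of Gaussian probabilistic PLS, and Hu and Wang [3] obtained minimax bounds for its noise variance. Mergny and Zdeborová [4] and Gjølbye et al. [5] located spectral transitions of PLS when the dimensions are proportional to $n$. Mendes et al. [6] showed that dependence between uncorrelated latent variables can help recovery. Learning a curve under heavy noise was studied by Lo and Khoo [7], and learning constant-degree polynomial images of a Gaussian by Chen et al. [8].

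The closest earlier results concern polynomial regression with an *observed* design. Building on Cohen, Davenport and Leviatan [9], Hampton and Doostan [10] gave coherence bounds for Hermite least squares under Gaussian sampling that grow exponentially with the degree. These analyse one algorithm. To our knowledge, no sharp threshold over all estimators has been given for a latent design.

In this paper we find that threshold. Put

$$\ell(c)=\max_{t\ge0}\Big\{2t-\frac c2\sinh 2t\Big\}=\operatorname{arccosh}\frac2c-\sqrt{1-\frac{c^2}4},\qquad 0<c<2. \tag{1}$$

This function decreases from $\infty$ to $0$, so $\ell(c)=c$ has a unique root $c_*=0.7321\ldots$. For $n\approx e^{cH}$ and the models of Definition 1 below, there are three regimes.

| Range | Result |
|---|---|
| $c<c_*$ | No estimator is uniformly consistent (Theorem 1). |
| $c_*<c<2$ | An explicit estimator is consistent (Theorem 2). With comparable scales, PLS misses a positive fraction of the loadings (Theorem 3). |
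| $c>2$ | PLS is consistent (Theorem 3). |

The seeds fill an interval of half-length about $\sqrt{2\log n}$, whereas a Hermite polynomial of degree $H$ carries variance out to $2\sqrt H$. PLS needs the sample to cover that whole range. A better estimator can extrapolate, and $\ell(c)$ is the exact exponential cost of doing so. The main difficulty is to show that hiding the seeds adds nothing to this cost.

Section 2 defines the model and the estimator. Section 3 proves the theorems and states the supporting lemmas, and Section 4 concludes. The lemmas are proved in Appendix A.

## 2 Generative PLS with Hermite Latent Variables

### 2.1 Model Definition

Let $\gamma$ be the standard Gaussian measure and $\bar\Phi$ its upper tail function. The orthonormal Hermite polynomials satisfy

$$z\psi_k=\sqrt{k+1}\,\psi_{k+1}+\sqrt k\,\psi_{k-1},\qquad \psi_k'=\sqrt k\,\psi_{k-1}. \tag{2}$$

Write $\boldsymbol\psi=(\psi_1,\dots,\psi_H)^\top$ and $\boldsymbol\psi_{[m]}=(\psi_0,\dots,\psi_m)^\top$.

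**Definition 1.** Fix $K\ge2$. The class $\mathcal M_H(K)$ consists of the models

$$X=A\boldsymbol\psi(Z)+E,\qquad Y=B\boldsymbol\psi(Z)+F,\qquad A=W\operatorname{diag}(s_h),\quad B=V\operatorname{diag}(b_hs_h),$$

where $Z\sim\gamma$, $E$ and $F$ are independent, and:

- **(A1)** $H\le p,q\le H^K$, and $W=(w_1,\dots,w_H)$ and $V=(v_1,\dots,v_H)$ have orthonormal columns.
- **(A2)** $s_h$ and $b_hs_h$ lie in $[H^{-K},H^K]$, and $b_hs_h^2-b_{h+1}s_{h+1}^2\ge H^{-K}$ for $h<H$.
- **(A3)** $E$ and $F$ are centred, with $\mathbb Ee^{\|E\|/H^K}\le2$ and $\mathbb Ee^{\|F\|/H^K}\le2$.

We observe $n$ independent copies $(X_i,Y_i)$, and $H$ is known. The vector $F$ collects both response-side errors of [1]. The noise covariances need not be diagonal. As in the simulations of [1], unit vectors are compared up to sign, by $d(u,w)=\min_\pm\|u\pm w\|$.

**Remark 1.** All three regimes occur in the well-conditioned example $p=q=2H$, $s_h=2-h/H$, $b_h=1$, with standard Gaussian noise.

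All limits are as $H\to\infty$. We write $x\lesssim y$ if $x\le H^Cy$ for large $H$, with $C$ depending only on $K$ and other fixed constants. **This notation hides polynomial factors.** A quantity is *negligible* if it is eventually at most $e^{-\beta H}$ for some $\beta>0$ not depending on $K$. *With high probability* means with probability tending to one, uniformly over the class.

Polynomials may be vector-valued, with at most $H+1$ coordinates. We use the norms

$$\|P\|_\gamma^2=\int\|P\|^2d\gamma,\qquad |P|_T=\sup_{z\in T}\|P(z)\|e^{-z^2/4}.$$

For an array $(y_i)_{i\in\mathcal I}$, put $\|y_i\|_{\mathcal I}^2=n^{-1}\sum_{i\in\mathcal I}\|y_i\|^2$.

For $y=(y_0,\dots,y_m)$, define the residual of the recurrence (2) by

$$(D_zy)_k=zy_k-\sqrt{k+1}\,y_{k+1}-\sqrt k\,y_{k-1},\qquad 0\le k<m.$$

Each application shortens the vector by one. If $\Theta$ deletes the last coordinate, then

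$$D_x=D_z+(x-z)\Theta,\qquad \Theta D_z=D_z\Theta,\qquad D_x^k\boldsymbol\psi_{[m]}(z)=(x-z)^k\boldsymbol\psi_{[m-k]}(z). \tag{3}$$

For a vector polynomial $Q$, set $(DQ)(z)=D_zQ(z)$.

### 2.2 Model Estimation

Fix $c\in(c_*,1]$ and use $n=\lceil e^{cH}\rceil$ observations. Set

$$c_1=\frac{c+c_*}2,\quad \epsilon=\Big(\frac{c-c_1}{10}\Big)^4,\quad \tau=e^{-\epsilon^2H/200},\quad j=\Big\lceil\frac{400}{\epsilon^2}\Big\rceil,\quad \delta=n^{-1/(2j)},$$

and $T=\{z:\epsilon\sqrt H\le|z|\le\sqrt{2c_1H}\}$. Then $\delta$ is negligible and $\delta\ge\sqrt\tau$.

**Step 1: approximate the seeds from $Y$.** Let

$$\rho_{ik}=\frac{\|Y_i-Y_k\|}{\max(\|Y_i\|,\|Y_k\|)},$$

and join $i$ to $k$ when $\rho_{ik}\le\tau^2$. Call $\{i:\|Y_i\|\le e^{\epsilon^2H/16}\}$ the *core*. Put

$$\mathcal I_0=\{i:e^{\epsilon^2H/5}\le\|Y_i\|\le e^{(c_1+\epsilon)H/2}\},\qquad \mathcal N_i=\{k:\rho_{ik}\le\tau\}.$$

For $i\in\mathcal I_0$, let $\mathcal C_i$ consist of the vertices outside $\mathcal N_i$ that have a path to the core, but no such path avoiding $\mathcal N_i$. Fix $i_0\in\mathcal I_0$ and set $\hat z_i=\pm\bar\Phi^{-1}(|\mathcal C_i|/n)$, with the plus sign exactly when $\mathcal C_i$ meets $\mathcal C_{i_0}$. Retain $\mathcal I=\{i\in\mathcal I_0:\hat z_i\in T\}$.

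**Step 2: estimate a left inverse of $A$.** Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal I}$ onto $\{(P(\hat z_i))_{i\in\mathcal I}:\deg P\le H+j\}$. It acts coordinatewise on arrays of vectors. With $\tilde X_i=(1,X_i^\top)^\top$, let $\hat L\in\mathbb R^{(H+1)\times(p+1)}$ minimise

$$\mathcal L(L)=\|L\|_F^2+\delta^{-2}\big\|\Pi\big(L\tilde X_i-\boldsymbol\psi_{[H]}(\hat z_i)\big)\big\|_{\mathcal I}^2+\sum_{k=1}^j\delta^{-2k}\big\|\Pi\big(D_{\hat z_i}^kL\tilde X_i\big)\big\|_{\mathcal I}^2. \tag{4}$$

**Step 3: invert.** Let $\hat O$ contain the top $H$ right singular vectors of the $|\mathcal I|\times p$ matrix formed by the array $\Pi(X_i)$. Let $\hat L_0$ be the lower right $H\times p$ block of $\hat L$, and set $\hat A=\hat O(\hat L_0\hat O)^{-1}$. The lengths and directions of its columns are $\hat s_h$ and $\hat w_h$.

Exchanging $X$ and $Y$ estimates $B$, and hence $v_h$ and $b_h$. If a step is undefined, return arbitrary values. The procedure uses graph searches, least squares and singular value decompositions, all of size polynomial in $n$.

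**Remark 2.** Extrapolation requires accuracy close to $n^{-1/2}$, while Step 1 guarantees only $\delta$. By (3), each application of $D_{\hat z_i}$ gains one factor of the seed error, and $\delta^j=n^{-1/2}$.

### 2.3 Links to other methods

Step 1 uses a neighbourhood graph, as in manifold learning [11]. Step 2 treats $Y$ as an instrument for $X$, a classical device in polynomial errors-in-variables models [12]. Our extrapolation bounds use the weighted maximum principle of potential theory [13]. Batenkov, Demanet and Mhaskar [14] used weighted approximation for the related problem of extrapolating entire functions. The additional ingredients here are the iterated residuals in (4) and the stability estimate for them in Lemma 9.

## 3 Theoretical Results

We first prove the three theorems. The lemmas they use are collected in Section 3.4.

### 3.1 Lower Bound

**Theorem 1.** *Take models in $\mathcal M_H(K)$ with $E\sim N(0,\sigma^2I_p)$ and $\sigma\ge H^{-K}$. Let $W$ be unknown and all other parameters known. For every $0<c<c_*$ there is $r(c)>0$ such that, if $n\le e^{cH}$,*

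$$\liminf_{H\to\infty}\ \inf_{\hat w_1,\dots,\hat w_H}\ \sup_W\ \mathbb E\,\frac1H\sum_{h=1}^Hd(\hat w_h,w_h)^2\ge r(c).$$

*The infimum is over unit-vector estimators, which may also use $Z_1,\dots,Z_n$. As $c\downarrow0$, one may take $r(c)\to2$, the largest possible value of the loss.*

*Proof.* Choose $c'\in(c,c_*)$ with $c'\le2c$, and put $a=\sqrt{2c'H}$. Let $\mathcal V$ be the space given by Lemma 6 for $c'$. With $S=\operatorname{diag}(s_h)$, choose a subspace

$$\mathcal U\subset\{u\in\mathbb R^H:u^\top S\boldsymbol\psi\in\mathcal V\}$$

of even dimension $k\ge\alpha(c')H-3$.

Let $O$ be any orthogonal matrix that fixes $\mathcal U^\perp$ pointwise. For an orthonormal basis $u_1,\dots,u_k$ of $\mathcal U$ and $|z|\le a$,

$$\|(WO-W)S\boldsymbol\psi(z)\|^2\le4\sum_{m=1}^k\big(u_m^\top S\boldsymbol\psi(z)\big)^2\lesssim e^{-c'H}e^{z^2/2}.$$

Given the seeds, the samples under $W$ and $WO$ differ by a shift of a Gaussian mean. A shift $x$ has total variation distance at most $\|x\|/(2\sigma)$. The distance between the joint laws of the seeds and the data is therefore at most

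$$2n\bar\Phi(a)+\frac1{2\sigma}\Big(n\int_{-a}^a\|(WO-W)S\boldsymbol\psi\|^2d\gamma\Big)^{1/2}\lesssim (ne^{-c'H})^{1/2}. \tag{5}$$

This is negligible, uniformly in $O$.

First let $O$ rotate $k/2$ orthogonal planes of $\mathcal U$ by right angles. Then $O_{hh}=1-(\Pi_{\mathcal U})_{hh}\ge0$, where $\Pi_{\mathcal U}$ projects onto $\mathcal U$. Hence $\sum_hd(WOe_h,We_h)^2=2k$. By Le Cam's two-point argument, the minimax risk is at least $(1-o(1))k/(4H)$.

Next draw the restriction of $O$ to $\mathcal U$ from Haar measure. By (5), the Bayes risk changes by $o(1)$ if the data are generated under $W$, independently of $O$. For a fixed unit vector $x$,

$$\mathbb E\langle x,WOe_h\rangle^2\le1-(\Pi_{\mathcal U})_{hh}+1/k.$$

Since $d(x,w)^2=2-2|\langle x,w\rangle|$, averaging over $h$ gives a risk of at least $2-2\sqrt{1-\alpha(c')}-o(1)$. Finally, $\alpha(c')\to1$ as $c\downarrow0$. ∎

### 3.2 Matching Upper Bound

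**Theorem 2.** *For every $c>c_*$ there are $\beta>0$ and an estimator, depending only on $c$, $H$ and the pairs $(X_i,Y_i)$, with the following property. For every fixed $K$ and $n\ge e^{cH}$, with high probability over $\mathcal M_H(K)$,*

$$\max_{h\le H}\big\{d(\hat w_h,w_h)+d(\hat v_h,v_h)+|\hat s_h-s_h|+|\hat b_h-b_h|\big\}\le e^{-\beta H}.$$

*Proof.* By discarding data we may assume $c\le1$ and $n=\lceil e^{cH}\rceil$, and use Section 2.2. We collect three estimates, bound the residuals of $\hat L$, and then recover $A$. All statements hold with high probability.

*Preliminary estimates.* By Lemma 8, there is a sign $\varsigma$ with $|\hat z_i-\varsigma Z_i|\le\delta$ on $\mathcal I_0$. Replacing $Z_i$ by $\varsigma Z_i$ and $w_h$ by $\varsigma^hw_h$ leaves $X_i$ and the loss unchanged. Lemma 7 holds simultaneously for $(Z_i)$ and $(-Z_i)$, so we may take $\varsigma=1$.

If $\deg P\le H+j$, then $\Pi$ fixes the array $P(\hat z_i)$. Thus

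$$\|\Pi(P(Z_i))\|_{\mathcal I}\ge\|P(\hat z_i)\|_{\mathcal I}-\|P(Z_i)-P(\hat z_i)\|_{\mathcal I}.$$

As $\delta$ is negligible, Lemma 7 gives

$$|P|_T\lesssim\|\Pi(P(Z_i))\|_{\mathcal I}\le\|P(Z_i)\|_{\mathcal I}\lesssim|P|_T. \tag{6}$$

Lemma 5 and the choice of $\epsilon$ give

$$\|P\|_\gamma\lesssim e^{-\beta_0H}\sqrt n\,|P|_T,\qquad \beta_0=\tfrac12\big(c_1-\ell(c_1)\big)>0. \tag{7}$$

The objects $\mathcal I$, $\hat z_i$ and $\Pi$ depend only on the $Y_i$, which are independent of the $E_i$. For $0\le m\le j$, the conditional mean of $\|\Pi(\hat z_i^mE_i)\|_{\mathcal I}^2$ is therefore

$$n^{-1}\sum_i\Pi_{ii}\hat z_i^{2m}\,\mathbb E\|E\|^2\lesssim n^{-1}.$$

For $k\le j$, the matrix $D_z^k$ is a polynomial in $z$ of degree $k$, with coefficients of norm $\lesssim1$. Put $\tilde E_i=(0,E_i^\top)^\top$. Markov's inequality gives, simultaneously for all $L$,

$$\|\Pi(D_{\hat z_i}^kL\tilde E_i)\|_{\mathcal I}\lesssim\delta^j\|L\|_F,\qquad0\le k\le j. \tag{8}$$

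*Residuals of $\hat L$.* Let $\tilde A=\operatorname{diag}(1,A)$, so that $\tilde X_i=\tilde A\boldsymbol\psi_{[H]}(Z_i)+\tilde E_i$. Its pseudoinverse $L^\bullet$ has norm $\lesssim1$. By (3), Lemma 4(b) and Lemma 7,

$$\|D_{\hat z_i}^k\boldsymbol\psi_{[H]}(Z_i)\|_{\mathcal I}\lesssim\delta^k,\qquad\|\boldsymbol\psi_{[H]}(Z_i)-\boldsymbol\psi_{[H]}(\hat z_i)\|_{\mathcal I}\lesssim\delta.$$

Together with (8), this shows $\mathcal L(\hat L)\le\mathcal L(L^\bullet)\lesssim1$. In particular, $\|\hat L\|_F\lesssim1$.

Put $Q=\hat L\tilde A\boldsymbol\psi_{[H]}$ and $\theta_k=|D^kQ|_T$. Then $\theta_0\lesssim1$, and (3) yields

$$D_{\hat z_i}^kQ(Z_i)=\sum_{m=0}^k\binom km(\hat z_i-Z_i)^m\,\Theta^m(D^{k-m}Q)(Z_i).$$

By (4) and (8), the projection of the left side has norm $\lesssim\delta^k$. Since $\deg D^kQ\le H+k$, we can isolate the term $m=0$ and apply (6):

$$\theta_k\lesssim\delta^k+\sum_{m=1}^k\delta^m\theta_{k-m}.$$

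As $j$ is fixed, induction gives $\theta_k\lesssim\delta^k$ for $k\le j$.

Let $R=Q-\boldsymbol\psi_{[H]}$. The second term of (4), with (6) and (8), gives $|R|_T\lesssim\delta$. Also $D^kR=D^kQ$ for $k\ge1$. Hence $|D^kR|_T\lesssim\delta$ for all $0\le k\le j$.

For $k=j$ we have the stronger bound $\theta_j\lesssim n^{-1/2}$, so (7) gives $\|D^jR\|_\gamma\lesssim e^{-\beta_0H}$. Apply Lemma 9, with $r=2j$, successively to $D^{j-1}R,\dots,DR,R$. The result is

$$\|\hat L\tilde A-I\|_F=\|R\|_\gamma\lesssim e^{-\beta_0H}+\delta. \tag{9}$$

*Recovery of $A$.* The matrix in Step 3 equals $M_0A^\top+M_1$, where $M_0$ and $M_1$ are formed by the arrays $\Pi(\boldsymbol\psi(Z_i))$ and $\Pi(E_i)$. The noise estimate above gives $\|M_1\|\lesssim1$. For a unit vector $u$, apply (6) and (7) to $u^\top\boldsymbol\psi$ to get $\|M_0u\|\gtrsim e^{\beta_0H}$.

Thus $M_0A^\top$ has rank $H$, its row space is the range of $A$, and its $H$th singular value is exponentially large. By Wedin's theorem [15], $\|\hat O\hat O^\top A-A\|$ is negligible. By (9), $\hat L_0\hat O\hat O^\top A=I+\Delta$ with $\|\Delta\|$ negligible. Therefore

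$$\hat A=\hat O\hat O^\top A(I+\Delta)^{-1}$$

is negligibly far from $A$. The same argument applies to $B$, and (A2) gives the stated bounds. ∎

### 3.3 Partial Least Squares

The PLS-SVD weights successively maximise the empirical covariance under unit-norm and orthogonality constraints. They are the ordered singular vectors $(\hat u_h^{\rm PLS},\hat v_h^{\rm PLS})$ of $\hat\Sigma=n^{-1}\sum_iX_iY_i^\top$.

**Theorem 3.** *The following hold over $\mathcal M_H(K)$.*

1. *If $n\ge e^{cH}$ with $c>2$, then $\max_h\{d(\hat u_h^{\rm PLS},w_h)+d(\hat v_h^{\rm PLS},v_h)\}$ is negligible with high probability.*
2. *If $H^{-1}\log n\to c\in(0,2)$, there is $\nu=\nu(c)>0$ such that, for every $\eta>0$, with high probability,*

$$d(\hat u_h^{\rm PLS},w_h)^2\ge\frac{s_h^2}{\max_ks_k^2}\cdot\frac2\pi\arcsin\sqrt{\frac c2}-\eta\qquad\text{for all }(1-\nu)H<h\le H.$$

*Proof.* Write $\hat\Sigma=A\hat GB^\top+\Xi$, where $\hat G=n^{-1}\sum_i\boldsymbol\psi(Z_i)\boldsymbol\psi(Z_i)^\top$. Independence of $Z,E,F$ gives $\mathbb E\|\Xi\|_F^2\lesssim1/n$. So $\|\Xi\|$ is negligible with high probability in both cases.

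(1) Choose $\theta\in(0,1]$ with $2(1+\theta)<c$. Hypercontractivity [16] states that $\|\psi_h\|_{L^r(\gamma)}\le(r-1)^{h/2}$ for $r\ge2$. Hence $\|\psi_h\psi_k\|_{L^{1+\theta}}\le e^{2\theta H}$.

For independent centred variables and $1\le r\le2$, the von Bahr–Esseen inequality [17] states that $\mathbb E|\sum x_i|^r\le2\sum\mathbb E|x_i|^r$. It gives

$$\|\hat G_{hk}-\mathbf 1_{h=k}\|_{L^{1+\theta}}\le4e^{2\theta H}n^{-\theta/(1+\theta)},$$

which is negligible. Wedin's theorem and the gaps in (A2) finish this case.

(2) We first show that $\hat G$ has many small eigenvalues. Choose $c<c_2<c_3<c_4<2$ and put $a=\sqrt{2c_2H}$. For complex $\mu$, consider the classical coherent state

$$f_\mu(z)=e^{\mu z-\mu^2/2-|\mu|^2/2}=e^{-|\mu|^2/2}\sum_{k\ge0}\frac{\mu^k}{\sqrt{k!}}\psi_k(z).$$

The measure $|f_\mu|^2d\gamma$ is $N(2\operatorname{Re}\mu,1)$, and $|\langle f_\mu,f_{\mu'}\rangle|=e^{-|\mu-\mu'|^2/2}$. Let

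$$\Gamma=\big\{\mu\in4\mathbb Z+4\mathrm i\mathbb Z:\ \operatorname{Re}\mu\ge\sqrt{c_3H/2},\ |\mu|\le\sqrt{c_4H/2}\big\}.$$

Then $\nu H+1\le|\Gamma|=O(H)$ for some $\nu\in(0,1/2)$.

Let $P_\mu$ be the projection of $f_\mu$ onto the span of $\psi_1,\dots,\psi_H$. The quantity $\|f_\mu-P_\mu\|_\gamma^2$ is the probability that a Poisson variable with mean $|\mu|^2$ falls outside $[1,H]$. It is negligible on $\Gamma$. By diagonal dominance, the Gram matrix of the $P_\mu$ is at least $I/2$.

Also $\int_{-a}^a|P_\mu|^2d\gamma$ is negligible, and all seeds lie in $[-a,a]$ with high probability. So $\sum_\mu n^{-1}\sum_i|P_\mu(Z_i)|^2$ is negligible with high probability. By the min–max principle, $\hat G$ has at least $|\Gamma|$ negligible eigenvalues.

It follows that the singular value $\|\hat\Sigma^\top\hat u_h^{\rm PLS}\|$ is negligible for $(1-\nu)H<h\le H$. Put $x=A^\top\hat u_h^{\rm PLS}$ and $P=x^\top\boldsymbol\psi$. Then $\|\hat Gx\|$ is negligible, and so is $x^\top\hat Gx=n^{-1}\sum_iP(Z_i)^2$.

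Fix $0<c'<c$ and let $J=[-\sqrt{2c'H},\sqrt{2c'H}]$. Lemma 7 with $\delta=0$ shows that $|P|_J$ is negligible. Since

$$\min_\pm\|P\pm s_h\psi_h\|_\gamma\le(\max_ks_k)\,d(\hat u_h^{\rm PLS},w_h),$$

restriction to $J$ gives

$$d(\hat u_h^{\rm PLS},w_h)\ge\frac{s_h}{\max_ks_k}\Big(\int_J\psi_h^2d\gamma\Big)^{1/2}-o(1).$$

By (2), the $2m$th moment of $z/(2\sqrt h)$ under the symmetric law $\psi_h^2d\gamma$ tends to $\binom{2m}m4^{-m}$. This variable therefore converges to the arcsine law on $[-1,1]$. Uniformly for $H/2\le h\le H$, the integral over $J$ is at least $\frac2\pi\arcsin\sqrt{c'/2}-o(1)$. Take $c'$ close to $c$. ∎

**Remark 3.** If the $\psi_h(Z)$ are replaced by independent standard Gaussians, or by $\sqrt2\cos(\pi hU)$, the covariance of $(X,Y)$ is unchanged. Then $\mathbb E\|\hat G-I\|_F^2\lesssim1/n$, and PLS is consistent with polynomially many observations. The exponential cost is thus invisible in the covariance of the model.

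### 3.4 Supporting Lemmas

**Lemma 4 (Hermite estimates).** *Let $\deg P\le2H$ and $3H/4\le m\le2H$.*

- *(a) On an interval $J\subset[-2\sqrt H,2\sqrt H]$ of length at least $H^{-1/2}$, $|P'|_J\le CH^{5/2}|P|_J$.*
- *(b) $|P|_{\mathbb R}\lesssim\|P\|_\gamma$ and $\|zP\|_\gamma\lesssim\|P\|_\gamma$.*
- *(c) For $|z|\le\frac32\sqrt H$, $|\psi_m(z)|+|\psi_{m-1}(z)|\gtrsim e^{z^2/4}$. On each unit interval $J$ in this range, $|\psi_m|_J\gtrsim1$.*
- *(d) For all real $z$, $\|\boldsymbol\psi_{[m]}(z)\|\lesssim(1+|z|)(|\psi_m(z)|+|\psi_{m-1}(z)|)$.*
- *(e) For all real $x$ and $y\in\mathbb R^{m+1}$, $\operatorname{dist}(y,\mathbb R\boldsymbol\psi_{[m]}(x))\le2\sqrt m\,\|D_xy\|$.*

**Lemma 5 (extrapolation).** *Fix $0<c<2$, $0<\epsilon\le\min(1/16,2c)$ and an integer $j\ge0$. Let $T=\{\epsilon\sqrt H\le|z|\le\sqrt{2cH}\}$. If $\deg P\le H+j$, then*

$$\|P\|_\gamma\lesssim e^{(\ell(c)/2+5\epsilon^{1/4})H}|P|_T.$$

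**Lemma 6 (polynomials that the sample misses).** *For $0<c<c_*$ there is $\alpha(c)\in(0,1)$, with $\alpha(c)\to1$ as $c\downarrow0$, such that the following holds for large $H$. There is a space $\mathcal V\subset\operatorname{span}(\psi_1,\dots,\psi_H)$ of dimension at least $\alpha(c)H-1$ on which*

$$|P|_{[-a,a]}^2\le e^{-cH}\|P\|_\gamma^2,\qquad a=\sqrt{2cH}.$$

**Lemma 7 (sampling).** *Let $0<c'<2$, with $e^{c'H}/n$ negligible, and let $0\le\delta\le H^{-4}$. Let $T\subset[-\sqrt{2c'H},\sqrt{2c'H}]$ be a union of one or two closed intervals of length at least one. With high probability the following holds. Whenever $\mathcal I\supset\{i:[Z_i-\delta,Z_i+\delta]\subset T\}$, and points $z_i\in T$ satisfy $|z_i-Z_i|\le\delta$ for $i\in\mathcal I$, every $P$ of degree at most $2H$ obeys*

$$\|P(z_i)\|_{\mathcal I}\gtrsim|P|_T,\qquad\|P(Z_i)\|_{\mathcal I}\lesssim|P|_T,\qquad\|P(Z_i)-P(z_i)\|_{\mathcal I}\lesssim\delta|P|_T.$$

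**Lemma 8 (seed recovery).** *In Step 1, with high probability, $\mathcal I_0\supset\{i:Z_i\in T\}$ and there is $\varsigma\in\{\pm1\}$ such that $|\hat z_i-\varsigma Z_i|\le\delta$ for all $i\in\mathcal I_0$.*

**Lemma 9 (stability of the recurrence).** *Fix an integer $r\ge0$. Let $H-r\le m\le H$, and let $Q=(Q_0,\dots,Q_m)$ have degree at most $m+r$. If $T\subset[-\frac32\sqrt H,\frac32\sqrt H]$ contains a closed interval of length $2r+3$, then*

$$\|Q\|_\gamma\lesssim\|DQ\|_\gamma+|Q|_T.$$

## 4 Conclusion

Under (A1)–(A3), consistency of the PLS loadings in the Hermite model extends from fixed $H$ to $H\le(\frac12-\eta)\log n$, for every $\eta>0$. A different estimator extends it to $H\le(1/c_*-\eta)\log n$. Neither constant can be increased over the class, so the largest possible gain over PLS in the number of components is $2/c_*=2.73\ldots$. Revealing the seeds, scales and noise laws does not change the optimal exponent.

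The results are asymptotic, and the constants of Section 2.2 were chosen for the proof rather than for practice. We have not determined the behaviour exactly at the two thresholds. We also leave open whether $c_*$ is attainable when the noise has only two moments.

## Appendix A: Proofs of the Lemmas

**Proof of Lemma 4.**

(a) Markov's polynomial inequality [18] bounds $\sup\|P'\|$ on an interval of length $t$ by $2(\deg P)^2t^{-1}\sup\|P\|$. Apply it with $t=H^{-1/2}$. On such intervals, the weight varies by a factor of at most $e$.

(b) Use Cramér's inequality $|\psi_k(z)|\le1.09\,e^{z^2/4}$ [19] for the first bound, and (2) for the second.

(c) The function $u=\psi_me^{-z^2/4}$ solves $u''+\omega u=0$, with $\omega=m+\frac12-z^2/4\ge H/8$ in the stated range. We have

$$(u^2+u'^2/\omega)'=zu'^2/(2\omega^2),$$

so $u^2+u'^2/\omega$ is smallest at zero. Its value there is $\gtrsim1$, by (2) and $\psi_{2k}(0)^2=\binom{2k}k4^{-k}$. Since $u'=(\sqrt m\psi_{m-1}-z\psi_m/2)e^{-z^2/4}$, the first claim follows. The second follows from (a) and (2).

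(d) This follows from the Christoffel–Darboux identity

$$\sum_{k<m}\psi_k^2=m\psi_m^2+m\psi_{m-1}^2-\sqrt m\,z\psi_m\psi_{m-1}.$$

(e) In the Hermite basis, $D_x^\top$ is multiplication by $x-z$ on polynomials $g$ of degree less than $m$. Integration by parts and (2) give

$$\|g\|_\gamma^2=\int(x-z)g\,(2g'-zg)\,d\gamma\le2\sqrt m\,\|(x-z)g\|_\gamma\|g\|_\gamma.$$

So $D_x$ has $m$ singular values, all at least $1/(2\sqrt m)$. Its kernel is spanned by $\boldsymbol\psi_{[m]}(x)$. ∎

**Proof of Lemma 5.** It suffices to treat scalar $P$. Put $m=H+j$, $a=\sqrt{2cH}$ and $\kappa=cH/4$. The function

$$f(\zeta)=\zeta^mP\big(\tfrac a2(\zeta+\zeta^{-1})\big)e^{-\kappa(1+\zeta^2)}$$

extends to an entire function. At $\zeta=e^{\mathrm i\theta}$, its modulus is $|P(z)|e^{-z^2/4}$ with $z=a\cos\theta$. The maximum principle at $\zeta=\pm e^{-t}$ gives

$$|P(z)|e^{-z^2/4}\le e^{mt-\kappa\sinh2t}\,|P|_{[-a,a]},\qquad z=\pm a\cosh t,\quad t\ge0.$$

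By (1),

$$2mt-2\kappa\sinh2t\le(H-1)\ell(c)+(2j+2)t-\tfrac c2\sinh2t.$$

Squaring the previous bound and integrating yields $\|P\|_\gamma\lesssim e^{\ell(c)H/2}|P|_{[-a,a]}$.

It remains to fill the central gap. The Remez inequality [18] implies that a polynomial of degree at most $m$, bounded by one on a fraction $1-\rho$ of an interval, is bounded by $((1+\sqrt\rho)/(1-\sqrt\rho))^m$ on the whole interval. Apply this on $[-\sqrt{\epsilon H},\sqrt{\epsilon H}]$, with $\rho=\sqrt\epsilon$ and $m\le2H$. It gives

$$|P|_{[-a,a]}\le e^{4.4\epsilon^{1/4}H+\epsilon H/4}|P|_T\le e^{5\epsilon^{1/4}H}|P|_T.\qquad∎$$

**Proof of Lemma 6.** Let $k=\lfloor\alpha H\rfloor$, with $\alpha\le1/4$ to be chosen. Put $m=H-k$ and $\kappa=cH/4$. Since $c<3/4$, we have $\kappa\le m/4$, and

$$\sum_{r>m}\frac{\kappa^r}{r!}\le\Big(\frac{e\kappa}m\Big)^m\le(e/4)^m\le e^{-\kappa}.$$

With $\mathsf T_r$ the Chebyshev polynomials, define

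$$G(z)=e^\kappa\sum_{r=0}^m\frac{\kappa^r}{r!}\mathsf T_{|m-2r|}(z/a).$$

This polynomial has degree at most $m$. At $z=a\cos\theta$, comparison with the full exponential series gives

$$|G(z)|\le e^\kappa(e^{\kappa\cos2\theta}+e^{-\kappa})\le2e^{z^2/4}.$$

At $z=a\cosh t$ with $t\ge0$, the inequality $\cosh x\ge e^x/2$ gives

$$G(z)\ge\tfrac12e^{\kappa+mt}\big(e^{\kappa e^{-2t}}-e^{-\kappa}\big)\ge\tfrac14e^{z^2/4}e^{mt-\kappa\sinh2t}.$$

Since $\ell(c)>c$, there are $\beta>0$ and $0<t_1<t_2$ with $2t-\frac c2\sinh2t\ge c+\beta$ on $[t_1,t_2]$. Let $J=[a\cosh t_1,a\cosh t_2]$. Expansion in the Legendre polynomials of $J$ shows that, if $\deg g\le k$,

$$\sup_{[-a,a]}g^2\le C_0^{k+1}|J|^{-1}\int_Jg^2dz,$$

where $C_0>1$ depends only on $t_1,t_2$. Integrating $(Gg)^2$ over $J$ gives

$$\|Gg\|_\gamma^2\gtrsim e^{(c+\beta)H-2kt_2}C_0^{-k}\,|Gg|_{[-a,a]}^2.$$

Choose $\alpha$ with $\alpha(2t_2+\log C_0)<\beta$. The mean-zero products $Gg$ form the required space, of dimension at least $k$.

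For the limit $c\downarrow0$, fix $\eta\in(0,1)$. Take instead the mean-zero polynomials of degree at most $H$ divisible by $z^{\lceil\eta H\rceil}$. This space has dimension at least $(1-\eta)H-1$.

Cauchy's estimate for the generating function $e^{tz-t^2/2}$ on $|t|=\sqrt h$ gives $|\psi_h(z)|\le e^{3H/2}$ for $1\le h\le H$ and complex $|z|\le\sqrt H$. For $c<1/2$, the Schwarz lemma then gives

$$|P|_{[-a,a]}\le e^{2H}(2c)^{\eta H/2}\|P\|_\gamma.$$

Thus $\alpha(c)=1-\eta$ is admissible for all sufficiently small $c$. ∎

**Proof of Lemma 7.** Put $a=\sqrt{2c'H}$ and consider a grid of mesh $H^{-3}/4$. Each cell inside $[-a,a]$ has an exponentially large expected count. By Chernoff's bound, with high probability every such cell receives at least half that count. By Markov's inequality, also

$$\sum_{|Z_i|\le a+1}e^{Z_i^2/2}\le nH$$

with high probability.

By Lemma 4(a), $Pe^{-z^2/4}$ has Lipschitz constant $O(H^{5/2})|P|_T$ on each interval of $T$. Its norm is therefore at least $|P|_T/2$ on some interval $J\subset T$ of length $H^{-3}$. The middle half of $J$ contains a cell. Every seed in that cell has $i\in\mathcal I$ and $z_i\in J$. Summing over these seeds proves the first bound.

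Let $T^+$ be the $H^{-4}$-neighbourhood of $T$. The Lipschitz estimate on $T^+$ gives $|P|_{T^+}\le2|P|_T$. Hence

$$\|P(Z_i)\|\lesssim|P|_Te^{Z_i^2/4},\qquad\|P(Z_i)-P(z_i)\|\lesssim\delta|P|_Te^{Z_i^2/4}.$$

Square and sum. ∎

**Proof of Lemma 8.** We compare the observed distances with distances between seeds, identify the sets $\mathcal C_i$, and count their elements.

*Distances.* Since $n\le e^H+1$, with high probability all $|Z_i|\le\frac32\sqrt H$ and all $\|F_i\|\le2H^{K+1}$. Let $|z'|\le|z|\le\frac32\sqrt H$. By Lemma 4(b,c), $\|\boldsymbol\psi(z)\|$ equals $e^{z^2/4}$ up to polynomial factors. Moreover,

$$|z-z'|e^{z^2/4}\lesssim\|\boldsymbol\psi(z)-\boldsymbol\psi(z')\|\lesssim|z-z'|e^{z^2/4}.$$

The upper bound follows by differentiation. The lower bound follows from

$$D_{z'}\big(\boldsymbol\psi_{[H]}(z)-\boldsymbol\psi_{[H]}(z')\big)=(z'-z)\boldsymbol\psi_{[H-1]}(z).$$

The matrix $B$ distorts lengths by polynomial factors, and $e^{-\epsilon^2H/64}/\tau^3$ is negligible. So there is $N=H^C$ such that

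$$N^{-1}|Z_i-Z_k|-\tau^3\le\rho_{ik}\le N|Z_i-Z_k|+\tau^3 \tag{10}$$

whenever $\max(|Z_i|,|Z_k|)\ge\epsilon\sqrt H/4$.

The norm estimate also locates the vertex sets. The core contains every $i$ with $|Z_i|\le\epsilon\sqrt H/3$, and none with $|Z_i|>2\epsilon\sqrt H/3$. The set $\mathcal I_0$ contains $\{i:Z_i\in T\}$. Each $i\in\mathcal I_0$ satisfies

$$|Z_i|\ge0.8\,\epsilon\sqrt H,\qquad\bar\Phi(|Z_i|)\gtrsim e^{-(c_1+\epsilon)H}. \tag{11}$$

Put $a'=\sqrt{2(c_1+2\epsilon)H}$, and partition $[-a',a']$ into cells with lengths in $[\tau^3,2\tau^3]$. Since $c-c_1\ge10\epsilon$, every expected count exceeds $\tau^{-3}$. By Chernoff's bound, with high probability all counts are within a factor $1\pm\tau$ of their means. By Markov's inequality, with high probability at most $ne^{-(c_1+2\epsilon)H}$ seeds fall outside $[-a',a']$.

*The sets $\mathcal C_i$.* Take $i\in\mathcal I_0$ with $Z_i>0$, the other case being symmetric. By (11), $Z_i<a'-1$. Inequality (10) has three consequences:

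- Consecutive seeds in $[\epsilon\sqrt H/4,a']$ are adjacent in the graph.
- An edge with an endpoint outside the core joins seeds at distance at most $2N\tau^2$.
- $\mathcal N_i$ contains every $k$ with $|Z_k-Z_i|\le\tau/(2N)$, and none with $|Z_k-Z_i|>2N\tau$.

We claim that

$$\{k:Z_i+2N\tau<Z_k\le a'\}\subset\mathcal C_i\subset\{k:Z_k\ge Z_i-2N\tau\}. \tag{12}$$

Stop every path at its first core vertex. A vertex in the left set reaches the core through consecutive seeds. Any path from it to the core must pass $Z_i$ in steps of at most $2N\tau^2$, so it meets $\mathcal N_i$. This proves the first inclusion.

For the second, suppose $Z_k<Z_i-2N\tau$. If $k$ is in the core, it is not in $\mathcal C_i$. Otherwise, if $Z_k>0$, it descends to the core through consecutive seeds and avoids $\mathcal N_i$. If $Z_k<0$, every stopped path from $k$ has only negative seeds, and again avoids $\mathcal N_i$. This proves (12).

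*Counting.* The hazard rate $-\bar\Phi'(z)/\bar\Phi(z)$ lies between $\sqrt{2/\pi}$ and $z+1$ for $z\ge0$. The upper bound, the cell counts, (11) and (12) give

$$\left|\frac{|\mathcal C_i|}{n\bar\Phi(|Z_i|)}-1\right|\lesssim\tau+e^{-\epsilon H}\lesssim\tau.$$

The lower bound on the hazard rate then gives $\big|\bar\Phi^{-1}(|\mathcal C_i|/n)-|Z_i|\big|\le\sqrt\tau\le\delta$ for large $H$. Finally, by (12), two sets $\mathcal C_i$ and $\mathcal C_k$ meet exactly when $Z_i$ and $Z_k$ have the same sign. Take $\varsigma=\operatorname{sign}Z_{i_0}$. ∎

**Proof of Lemma 9.** Put $\Delta=\|DQ\|_\gamma+|Q|_T$. By Lemma 4(e), for every real $x$ we can write

$$Q(x)=\lambda(x)\boldsymbol\psi_{[m]}(x)+e(x),\qquad\|e(x)\|\le2\sqrt m\,\|DQ(x)\|, \tag{13}$$

with $\lambda(x)$ scalar. We first bound the last two coordinates of $Q$.

For $k\in\{m-1,m\}$, divide $Q_k=g_1\psi_k+g_0$, where $\deg g_0<k$ and $\deg g_1\le r+1$. At each zero $x_i$ of $\psi_k$, (13) and the Cauchy–Schwarz inequality give

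$$|g_0(x_i)|\le2\sqrt m\,\|DQ\|_\gamma\|\boldsymbol\psi_{[m+r+1]}(x_i)\|.$$

Since $|x_i|\le2\sqrt k$, at most $r+3$ applications of (2) give $\|\boldsymbol\psi_{[m+r+1]}(x_i)\|\le C_r\|\boldsymbol\psi_{[k-1]}(x_i)\|$. Gauss quadrature is exact for $g_0^2$, so

$$\|g_0\|_\gamma^2=\sum_{i=1}^k\frac{g_0(x_i)^2}{\|\boldsymbol\psi_{[k-1]}(x_i)\|^2}\lesssim\|DQ\|_\gamma^2.$$

Lemma 4(b) now gives $|g_1\psi_k|_T\lesssim\Delta$.

The set $T$ contains $r+2$ unit intervals at mutual distance at least one. By Lemma 4(c), each contains a point where $|g_1|\lesssim\Delta$. Lagrange interpolation at these points bounds every coefficient of $g_1$ by $\lesssim\Delta$. Since $r$ is fixed, Lemma 4(b) gives $\|g_1\psi_k\|_\gamma\lesssim\Delta$. Thus $\|Q_m\|_\gamma+\|Q_{m-1}\|_\gamma\lesssim\Delta$.

Finally, (13) and Lemma 4(d) give, for all real $x$,

$$\|Q(x)\|\lesssim(1+|x|)\big(|Q_m(x)|+|Q_{m-1}(x)|+\|DQ(x)\|\big).$$

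Take $L^2(\gamma)$ norms and apply Lemma 4(b). ∎
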